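\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Chan}{\mathcal{C}han}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\bf The Stiefel parametrization of quantum channels is an isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
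Quantum channels from an $n$-level to an $m$-level system are parametrized by the complex Stiefel manifold $V_n(\CC^{nm^2})$ modulo the group $\UU(nm)$. Russkikh, Volkov and Pechen proved that this parametrization is a homeomorphism. We prove that it is an isometry from the quotient of the operator norm distance to the Bures distance of channels. For $n,m\ge2$, the analogous statement with fewer than $nm$ Kraus operators is false, except for unitary qubit channels. For two channels of Kraus ranks $k$ and $l$, the least environment dimension $r$ that realizes their Bures distance satisfies $\max(k,l)\le r\le\min(k+l,nm)$ and $2(r-k)(r-l)<n^2$. For $m\ge n$ there are no other restrictions, with the same exception. For $m\ge\max(n,3)$, this determines exactly which environment dimensions guarantee the Kretschmann--Schlingemann--Werner inequality with constant one. As applications, we obtain a sharp quantitative form of the absence of kinematic traps and a sharp comparison of the Stiefel-induced Riemannian distance with the Bures angle of channels.
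\end{abstract}

\section{Introduction}

A transformation of an open quantum system is described by a quantum channel, that is, by a completely positive trace-preserving map. Suppose that a channel from $n\times n$ to $m\times m$ matrices is written with $r$ Kraus operators. Stacking them gives a Stinespring isometry with an $r$-dimensional environment, which is a point of the complex Stiefel manifold $V_n(\CC^{mr})$. This description was introduced into quantum control in~\cite{Pechen2008,Oza2009}. The smallest value of $r$ that covers all channels is $r=nm$. Russkikh, Volkov and Pechen~\cite[Theorem~1]{RVP} proved that the natural bijection
\[
h\colon V_n(\CC^{nm^2})/\UU(nm)\longrightarrow\Chan(n,m)
\]
onto the space of channels is a homeomorphism, and that the projection of the Stiefel manifold onto this space is open. They deduced that convex objectives have no traps on the Stiefel manifold. They also asked how the distances induced by this manifold compare with the Bures distance $\beta$ and with the diamond norm.

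Quantitative results in this direction begin with the theorem of Kretschmann, Schlingemann and Werner~\cite{KSW}. Let $d_r(\Phi,\Psi)$ be the least operator norm distance between Stinespring isometries of $\Phi$ and $\Psi$ with an $r$-dimensional environment. Their theorem gives
\begin{equation}
\label{eq:KSW}
d_r(\Phi,\Psi)=\beta(\Phi,\Psi)\le\sqrt{\|\Phi-\Psi\|_\diamond}
\end{equation}
for $r\ge2nm$. They conjectured that the resulting bound on $d_r$ needs no restriction on $r$. Vom Ende~\cite{vomEnde} disproved this, established~\eqref{eq:KSW} when $r$ is at least the sum $k+l$ of the Kraus ranks, and raised the problem of understanding how $d_r$ depends on $r$. Singh~\cite{Singh} recently proved vom Ende's modified conjecture by showing that $d_r\le\sqrt2\,\beta$ whenever $d_r$ is defined. For the map $h$, these results give distortion at most $\sqrt2$, and they show that $h$ preserves the distance of pairs with $k+l\le nm$.

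Exact formulas are known in two neighbouring settings. For the Frobenius norm, Uhlmann's theorem~\cite{Uhlmann} identifies the distance between orbits with the Bures distance between Choi matrices~\cite[Proposition~6]{Afham}. For an infinite-dimensional environment, Shirokov~\cite{Shirokov} proved an energy-constrained version of the equality in~\eqref{eq:KSW}. He makes the input state and one of the channels nondegenerate by a perturbation, which forces an optimal contraction on the environment to act isometrically. This is the nearest precursor of the case $r=nm$ below, although our proof is different. (The introduction of~\cite{Shirokov} quotes the finite-dimensional equality for every $r$; the examples in~\cite{vomEnde} show that a restriction is needed.)

In this work, we first prove that $h$ is an isometry, and we find all triples $(n,m,r)$ for which $d_r$ coincides with $\beta$ (Theorem~\ref{thm:isometry}). We then study the least environment dimension that realizes the Bures distance of a given pair of channels. We bound it for all $n,m$ and determine all its possible values when $m\ge n$ (Theorem~\ref{thm:dimension}). For example, for two channels of Kraus rank $k$ the sufficient dimension $2k$ from~\cite{vomEnde} is replaced by
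\[
\min\bigl\{2k,\ nm,\ k+\lfloor n/\sqrt2\rfloor\bigr\},
\]
and this number is optimal for $m\ge\max(n,3)$. One of our upper bounds comes from a sign change of Kraus operators. The other adapts the rank reduction argument of Barvinok and Pataki~\cite{Barvinok,Pataki}. Most of the work lies in constructing channels that attain the bounds.

We give two applications of the isometry. The first is a sharp, dimension-independent estimate of how much a convex objective can be decreased within a given distance on the Stiefel manifold. The second answers the comparison question of~\cite{RVP} for the Euclidean Riemannian metric, with optimal constants relative to the Bures angle.

Sec.~\ref{sec:prelim} collects the necessary facts on channels and the Bures distance. The main results are stated in Sec.~\ref{sec:main}. Control landscapes are treated in Sec.~\ref{sec:traps} and the Riemannian distance in Sec.~\ref{sec:metric}. Sec.~\ref{sec:conclusions} contains the conclusions. Appendix~\ref{A} proves Theorem~\ref{thm:dimension}, and Appendix~\ref{B} uses it to prove Theorem~\ref{thm:isometry}.

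\section{Quantum channels and the Bures distance}
\label{sec:prelim}

In this section, we fix the notation and express the distances under study as optimization problems over contractions. The standard facts on channels can be found in~\cite{Watrous}.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\diamond$ for the operator, Frobenius, trace and diamond norms. A contraction is a matrix $T$ with $\|T\|\le1$. For a square matrix $A$ we put $\re A=(A+A^\dagger)/2$, and $\lambda_{\min}$ denotes the least eigenvalue of a Hermitian matrix. Basis vectors of the input and output spaces are numbered from $0$, and $E_{yx}=|y\rangle\langle x|$. The complex Stiefel manifold is $V_n(\CC^N)=\{K\in\CC^{N\times n}:K^\dagger K=\I_n\}$.

A Kraus representation of length $r$ of a channel $\Phi\in\Chan(n,m)$ is a block column $K=(K_1;\dots;K_r)\in V_n(\CC^{mr})$ of $m\times n$ matrices such that $\Phi(A)=\sum_iK_iAK_i^\dagger$. In this case we write $\Phi=\pi_r(K)$, and we abbreviate $\pi_{nm}$ to $\pi$. The span of the operators $K_i$ depends only on $\Phi$, since vectorization identifies it with the range of the Choi matrix $C_\Phi$. Its dimension $k$ is the Kraus rank. A representation is called minimal if its operators are linearly independent. If $K$ is minimal and $r\ge k$, then
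\begin{equation}
\label{eq:fibre}
\pi_r^{-1}(\Phi)=\{(P\otimes\I_m)K:\ P\in V_k(\CC^r)\}.
\end{equation}
This set is an orbit of the group $\UU(r)$, which acts by the matrices $U\otimes\I_m$. For channels of Kraus rank at most $r$, the distance between the orbits is
\[
d_r(\Phi,\Psi)=\min\{\|K-L\|:\ \pi_r(K)=\Phi,\ \pi_r(L)=\Psi\}.
\]

\begin{definition}[see \cite{BDR,KSW,Yuan}]
The fidelity, the Bures distance and the Bures angle of two channels are
\[
f(\Phi,\Psi)=\min_\omega\Bigl\|\sqrt{(\mathrm{id}\otimes\Phi)(\omega)}\sqrt{(\mathrm{id}\otimes\Psi)(\omega)}\Bigr\|_1,
\qquad\beta=\sqrt{2-2f},\qquad\Theta=\arccos f,
\]
where $\omega$ ranges over the density matrices on $\CC^n\otimes\CC^n$.
\end{definition}

The Bures distance is a metric bounded by $\sqrt2$. It generates the usual topology, because the Fuchs--van de Graaf inequalities give~\cite[Lemma~2]{KSW}
\begin{equation}
\label{eq:FvdG}
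\beta^2=2-2\cos\Theta\le\|\Phi-\Psi\|_\diamond\le2\sin\Theta .
\end{equation}

Let $K$ and $L$ be minimal representations of $\Phi$ and $\Psi$, of lengths $k$ and $l$. We associate with them the real-linear map
\[
\Lambda(T)=\re\sum_{i=1}^k\sum_{j=1}^lT_{ij}K_i^\dagger L_j,\qquad T\in\CC^{k\times l}.
\]
We use the following formula from~\cite[Eq.~(24)]{KSW}, see also~\cite[Eq.~(3)]{vomEnde}:
\begin{equation}
\label{eq:fidelity}
f(\Phi,\Psi)=\max_{\|T\|\le1}\lambda_{\min}(\Lambda(T)).
\end{equation}
It is stated there for representations of equal length, and the form above follows by appending zero operators. A contraction attaining the maximum will be called \emph{optimal}. Let $c(T)$ be the number of singular values of $T$ that are equal to $1$. The next statement is a variant of the dilation argument in~\cite{KSW,vomEnde} that keeps track of the dimension.

\begin{proposition}
\label{prop:dr}
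For every $r\ge\max(k,l)$,
\[
d_r(\Phi,\Psi)^2=2-2\max\{\lambda_{\min}(\Lambda(T)):\ \|T\|\le1,\ c(T)\ge k+l-r\}.
\]
\end{proposition}

\begin{proof}
Let $K'=(P\otimes\I_m)K$ and $L'=(Q\otimes\I_m)L$ be as in~\eqref{eq:fibre}. Then $(K'-L')^\dagger(K'-L')=2\I_n-2\Lambda(P^\dagger Q)$. A matrix $T$ has the form $P^\dagger Q$ exactly when
\[
\begin{pmatrix}\I_k&T\\T^\dagger&\I_l\end{pmatrix}
\]
is the Gram matrix of vectors in $\CC^r$, that is, when it is positive semi-definite of rank at most $r$. Positivity is equivalent to $\|T\|\le1$. The rank equals $k+\rank(\I_l-T^\dagger T)=k+l-c(T)$.
\end{proof}

Thus $d_r$ is nonincreasing in $r$ and equals $\beta$ for $r\ge k+l$. If $k=l=r$, the maximum in Proposition~\ref{prop:dr} is taken over unitary matrices.

\begin{definition}
We denote by $r_*(\Phi,\Psi)$ the least $r\ge\max(k,l)$ such that $d_r(\Phi,\Psi)=\beta(\Phi,\Psi)$.
\end{definition}

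By Proposition~\ref{prop:dr},
\begin{equation}
\label{eq:rstar}
r_*(\Phi,\Psi)=k+l-\max\{c(T):\ T\text{ is optimal}\}.
\end{equation}

\section{Stiefel manifolds and the environment dimension}
\label{sec:main}

In this section, we state the main results and prove the proposition that allows one to shorten two Kraus representations simultaneously.

Let $\Chan_r(n,m)$ be the set of channels of Kraus rank at most $r$. It is nonempty exactly when $mr\ge n$. The map $\pi_r$ induces a bijection
\[
h_r\colon V_n(\CC^{mr})/\UU(r)\longrightarrow\Chan_r(n,m).
\]
We equip the quotient with the operator norm distance between orbits, which generates the quotient topology. We equip the set of channels with the Bures distance.

\begin{theorem}
\label{thm:isometry}
The map $h=h_{nm}\colon V_n(\CC^{nm^2})/\UU(nm)\to\Chan(n,m)$ is an isometry. For every $K\in V_n(\CC^{nm^2})$ and $\varepsilon\ge0$,
\begin{equation}
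\label{eq:balls}
\pi\bigl(\{L\in V_n(\CC^{nm^2}):\|K-L\|\le\varepsilon\}\bigr)=\{\Psi\in\Chan(n,m):\beta(\pi(K),\Psi)\le\varepsilon\}.
\end{equation}
More generally, for $mr\ge n$ the map $h_r$ is an isometry if and only if $r\ge nm$, or $\min(n,m)=1$, or $(n,m,r)=(2,2,1)$.
\end{theorem}

The proof is given in Appendix~\ref{B}. In view of~\eqref{eq:FvdG}, the first assertion contains the homeomorphism of~\cite[Theorem~1]{RVP}, and~\eqref{eq:balls} contains the openness of $\pi$. The next theorem describes the dimension needed by an individual pair of channels.

\begin{theorem}
\label{thm:dimension}
Let $\Phi,\Psi\in\Chan(n,m)$ have Kraus ranks $k,l$, and let $r=r_*(\Phi,\Psi)$. Then $r\le\rank(C_\Phi+C_\Psi)$, and
\begin{equation}
\label{eq:triples}
\max(k,l)\le r\le\min(k+l,nm),\qquad2(r-k)(r-l)<n^2.
\end{equation}
Conversely, let $m\ge n$. Then every triple of positive integers $(k,l,r)$ satisfying~\eqref{eq:triples} arises from a pair of channels in $\Chan(n,m)$, with the single exception of the triple $(1,1,2)$ for $n=m=2$. If $m\ge3$ and $r>\max(k,l)$, the pair can be chosen with $\|\Phi-\Psi\|_\diamond=\beta(\Phi,\Psi)^2$.
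\end{theorem}

The proof is given in Appendix~\ref{A}. For $1\le k,l\le nm$, the largest integer $r$ satisfying~\eqref{eq:triples} is
\[
R=\min\left\{k+l,\ nm,\ \left\lfloor\frac{k+l+\sqrt{(k-l)^2+2n^2-2}}{2}\right\rfloor\right\}.
\]
For $k=l$ the last entry is $k+\lfloor n/\sqrt2\rfloor$, since $\sqrt2$ is irrational.

\begin{corollary}
If $r\ge R$, then~\eqref{eq:KSW} holds for all channels in $\Chan(n,m)$ of Kraus ranks $k,l$. If $m\ge\max(n,3)$ and $\max(k,l)\le r<R$, then some channels of these ranks satisfy $d_r(\Phi,\Psi)>\sqrt{\|\Phi-\Psi\|_\diamond}$.
\end{corollary}

\begin{proof}
The first assertion follows from $r_*\le R$ and~\eqref{eq:FvdG}. For the second, take the pair given by the last assertion of Theorem~\ref{thm:dimension} for the triple $(k,l,R)$.
\end{proof}

The bound by the rank of $C_\Phi+C_\Psi$ comes from the following inequality in the operator order.

\begin{proposition}
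\label{prop:shorten}
Let $K,L$ be Kraus representations of $\Phi,\Psi$ of a common length $p$, and let $q=\rank(C_\Phi+C_\Psi)$. There are Kraus representations $K',L'$ of $\Phi,\Psi$ of length $q$ such that
\begin{equation}
\label{eq:order}
(K'-L')^\dagger(K'-L')\le(K-L)^\dagger(K-L).
\end{equation}
\end{proposition}

\begin{proof}
If $p\le q$, append zero operators. Let $p>q$. The pairs of representations $(K',L')$ of length $p$ that satisfy~\eqref{eq:order} form a nonempty compact set. Choose a pair in this set that minimizes $\|K'-L'\|_F$.

The $p$ matrices $K'_i+L'_i$ lie in the sum of the spans of the Kraus operators of $\Phi$ and $\Psi$, which has dimension $q$. Hence the linear relations among them form a space of dimension at least $p-q$. Take $U\in\UU(p)$ whose last $p-q$ rows are such relations, and apply $U\otimes\I_m$ to both representations. This leaves the left-hand side of~\eqref{eq:order} unchanged, and now $L'_i=-K'_i$ for all $i>q$.

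Changing the signs of the operators $L'_i$ with $i>q$ preserves $\Psi$ and subtracts $4\sum_{i>q}(K'_i)^\dagger K'_i$ from the left-hand side of~\eqref{eq:order}. By minimality this matrix has trace zero. Therefore $K'_i=L'_i=0$ for $i>q$, and these operators can be deleted.
\end{proof}

\section{Control landscapes and a quantitative absence of traps}
\label{sec:traps}

In this section, we apply Theorem~\ref{thm:isometry} to kinematic objective functionals. A functional $F\colon\Chan(n,m)\to\RR$ defines the functional $\widetilde F=F\circ\pi$ on the Stiefel manifold. By~\eqref{eq:balls}, these functionals take the same set of values on corresponding balls of equal radius. Thus the correspondence of local extrema found in~\cite{RVP} also preserves the radius within which a point is extremal.

For convex $F$, it was shown in~\cite{RVP} that every point which is not a global minimum can be improved by an arbitrarily small displacement. We determine the guaranteed size of the improvement.

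\begin{theorem}
Let $F$ be continuous and convex on $\Chan(n,m)$, with minimum $F_{\min}$. For every $K\in V_n(\CC^{nm^2})$ and $0\le\varepsilon\le\sqrt2$, there is $L\in V_n(\CC^{nm^2})$ with $\|K-L\|\le\varepsilon$ and
\[
\widetilde F(L)-F_{\min}\le\Bigl(1-\frac{\varepsilon^2}2\Bigr)^2\bigl(\widetilde F(K)-F_{\min}\bigr).
\]
For every $n\ge1$, $m\ge2$ and every such $\varepsilon$, the factor cannot be decreased.
\end{theorem}

\begin{proof}
Put $\kappa=1-\varepsilon^2/2$, let $K_*$ minimize $\widetilde F$, and set $\Psi=\kappa^2\pi(K)+(1-\kappa^2)\pi(K_*)$. The channels $\pi(K)$ and $\Psi$ have the representations $(K;0)$ and $(\kappa K;\sqrt{1-\kappa^2}\,K_*)$ of length $2nm$. The distance between them is $\sqrt{2-2\kappa}=\varepsilon$, so $\beta(\pi(K),\Psi)\le\varepsilon$. By~\eqref{eq:balls}, $\Psi=\pi(L)$ for some $L$ with $\|K-L\|\le\varepsilon$. Convexity of $F$ gives the inequality.

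For sharpness, take $F(\Phi)=\Tr(E_{00}\Phi(E_{00}))$, for which $F_{\min}=0$, and take $K$ with $\widetilde F(K)=1$. The unit vector $K|0\rangle$ lies in the range of the projector $\Pi=\I_{nm}\otimes E_{00}$. If $\|K-L\|\le\varepsilon$, then
\[
\widetilde F(L)^{1/2}=\|\Pi L|0\rangle\|\ge\re\langle0|K^\dagger L|0\rangle\ge\kappa .\qedhere
\]
\end{proof}

The theorem applies to the mean values and to the channel and gate generation functionals of~\cite{RVP}. After a change of sign, it also applies to the concave thermodynamic objectives considered there.

\section{The Stiefel-induced metric and the Bures angle}
\label{sec:metric}

In this section, we pass from the operator norm to the Riemannian distance. Following~\cite{RVP}, let $D_{\mathrm{Eucl}}(\Phi,\Psi)$ be the infimum of the lengths $\int\|\dot\gamma\|_F$ of piecewise smooth paths in $V_n(\CC^{nm^2})$ from $\pi^{-1}(\Phi)$ to $\pi^{-1}(\Psi)$. It was proved in~\cite{RVP} that $D_{\mathrm{Eucl}}=\Theta$ for $n=1$. The following theorem extends this to every input dimension. Related bounds for geodesic distances on the Stiefel manifold itself, in terms of the Frobenius distance, were obtained in~\cite{Mataigne}.

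\begin{theorem}
For all $\Phi,\Psi\in\Chan(n,m)$,
\[
\Theta(\Phi,\Psi)\le D_{\mathrm{Eucl}}(\Phi,\Psi)\le\sqrt n\,\Theta(\Phi,\Psi).
\]
If $m\ge2$, each bound is attained for every value of $\Theta\in[0,\pi/2]$.
\end{theorem}

\begin{proof}
Let a path $\gamma$ join representations $K$ and $L$ of the two channels. There is a unit vector $x$ with $\|Kx-Lx\|\ge\beta$. The path $\gamma x$ lies on the unit sphere, so its length is at least $2\arcsin(\beta/2)=\Theta$. Since $\|\dot\gamma x\|\le\|\dot\gamma\|_F$, the lower bound follows.

For the upper bound, use Theorem~\ref{thm:isometry} to choose $K,L\in V_n(\CC^{nm^2})$ with $\|K-L\|=\beta$. The matrix $H=\re K^\dagger L$ has an orthonormal eigenbasis $x_1,\dots,x_n$ with eigenvalues $\cos\theta_j$, where $0\le\theta_j\le\Theta\le\pi/2$. For $s\in[-1,1]$ put
\[
A(s)=\frac{K+L}2+s\,\frac{L-K}2,\qquad\text{so that}\qquad A(s)^\dagger A(s)=\frac{1+s^2}2\,\I_n+\frac{1-s^2}2\,H.
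\]
The vectors $A(s)x_j$ are therefore nonzero and pairwise orthogonal. The formula $\gamma(s)x_j=A(s)x_j/\|A(s)x_j\|$ defines a path from $K$ to $L$ in the Stiefel manifold.

The vectors $(K+L)x_j/2$ and $(L-K)x_j/2$ are orthogonal for the real inner product, and their norms are $\cos(\theta_j/2)$ and $\sin(\theta_j/2)$. Hence $\gamma(s)x_j$ moves along a great circle with angular coordinate $\arctan(s\tau_j)$, where $\tau_j=\tan(\theta_j/2)$. Its speed $\tau_j/(1+s^2\tau_j^2)$ is a nondecreasing function of $\tau_j\in[0,1]$. With $\tau=\tan(\Theta/2)$ we obtain
\[
\int_{-1}^1\|\dot\gamma(s)\|_F\,ds\le\sqrt n\int_{-1}^1\frac{\tau\,ds}{1+s^2\tau^2}=\sqrt n\,\Theta .
\]

For sharpness, fix $\theta\in[0,\pi/2]$ and $1\le j\le n$, and put $|\psi_\theta\rangle=\cos\theta|0\rangle+\sin\theta|1\rangle$. Let $\Phi$ have the Kraus operators $|0\rangle\langle x|$, $0\le x<n$. Obtain $\Psi$ by replacing the first $j$ of them with $|\psi_\theta\rangle\langle x|$. For any contraction $T$, the first $j$ diagonal entries of $\Lambda(T)$ are at most $\cos\theta$, while $\Lambda(\I_n)\ge\cos\theta\,\I_n$. Thus $\Theta=\theta$, and along any path between the two orbits each of the first $j$ columns travels a distance of at least $\theta$. The Cauchy--Schwarz inequality gives $D_{\mathrm{Eucl}}\ge\sqrt j\,\theta$, and rotating $\psi_0$ to $\psi_\theta$ gives equality. Take $j=1$ and $j=n$.
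\end{proof}

Together with~\eqref{eq:FvdG}, this gives a comparison with the diamond distance $\delta=\|\Phi-\Psi\|_\diamond$:
\[
\arcsin(\delta/2)\le D_{\mathrm{Eucl}}(\Phi,\Psi)\le\sqrt n\,\arccos(1-\delta/2).
\]

\section{Conclusions}
\label{sec:conclusions}

We have shown that the smallest Stiefel manifold of Kraus representations that covers all channels already reproduces their Bures distance exactly. For $n,m\ge2$, no smaller one reproduces it even on the channels that it covers, apart from the case of unitary qubit channels. The isometry yields sharp estimates for kinematic control landscapes and for the Stiefel-induced Riemannian distance. For prescribed Kraus ranks, we have found all possible values of the required environment dimension when $m\ge n$, which includes channels of a system into itself. For $m<n$ the bounds~\eqref{eq:triples} remain valid, but further restrictions appear (Remark~\ref{rem:small}). We have not determined all of them.

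\appendix

\section{Proof of Theorem~\ref{thm:dimension}}
\label{A}

\subsection*{The upper bounds}

Apply Proposition~\ref{prop:shorten} to representations of length $k+l$ at distance $\beta$. This gives $r_*\le\rank(C_\Phi+C_\Psi)\le\min(k+l,nm)$.

Next, let $T$ be an optimal contraction with the largest value $c$ of $c(T)$. Put $a=k-c$ and $b=l-c$. By~\eqref{eq:rstar}, $a=r_*-l$ and $b=r_*-k$. The singular value decomposition gives $T=U(\I_c\oplus T')W^\dagger$ with unitary $U,W$ and an $a\times b$ matrix $T'$ of norm less than $1$. For $\Delta\in\CC^{a\times b}$ put $\widehat\Delta=U(0\oplus\Delta)W^\dagger$.

Suppose that $2ab\ge n^2$. Hermitian $n\times n$ matrices modulo $\RR\I_n$ form a real space of dimension $n^2-1$. Hence $\Lambda(\widehat\Delta)=\eta\I_n$ for some $\Delta\ne0$ and $\eta\in\RR$. Changing the sign of $\Delta$ if necessary, we may assume that $\eta\ge0$. Choose $s>0$ with $\|T'+s\Delta\|=1$. Then $T+s\widehat\Delta$ is an optimal contraction with more than $c$ singular values equal to $1$. This contradiction completes the proof of~\eqref{eq:triples}.

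\begin{remark}
\label{rem:small}
For $(n,m)=(5,3)$, the triple $(2,13,14)$ satisfies~\eqref{eq:triples} but does not occur. Indeed, it would give $a=1$ and $b=12$. All matrices $\Lambda(\widehat\Delta)$ would have the form $\re A^\dagger B$ with a fixed $3\times5$ matrix $A$. Their compressions to $\ker A$ vanish, so they lie in a real space of dimension at most $21<2ab$. The argument above then applies with $\eta=0$.
\end{remark}

\subsection*{Two auxiliary lemmas}

For a positive definite density matrix $\rho$, let $\langle A,B\rangle_\rho=\Tr(\rho A^\dagger B)$. This is an inner product on $\CC^{m\times n}$. The first lemma gives conditions under which the optimal contraction is unique.

\begin{lemma}
\label{lem:criterion}
Let $a,b\ge1$ and $c\ge0$. Let $\Phi$ have the Kraus operators $M_1,\dots,M_c,K_1,\dots,K_a$, and let $\Psi$ have the Kraus operators $N_1,\dots,N_c,L_1,\dots,L_b$. Suppose that for a positive definite density matrix $\rho$ and a real number $\mu$ the following conditions hold:
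\begin{enumerate}
\item[(i)] $\sum_sM_s^\dagger N_s=\mu\I_n$, and the matrix $G_{st}=\langle M_s,N_t\rangle_\rho$ is Hermitian positive definite (for $c=0$ this means that $\mu=0$);
\item[(ii)] $\langle M_s,L_j\rangle_\rho=\langle K_i,N_s\rangle_\rho=\langle K_i,L_j\rangle_\rho=0$ for all $s,i,j$;
\item[(iii)] the $2ab$ matrices $K_i^\dagger L_j$, $L_j^\dagger K_i$ are linearly independent.
\end{enumerate}
Then the Kraus ranks are $a+c$ and $b+c$, $f(\Phi,\Psi)=\mu$, and $r_*(\Phi,\Psi)=a+b+c$.
\end{lemma}

\begin{proof}
Take a linear relation among the Kraus operators of $\Phi$. Pairing it with the operators $N_t$ shows that the coefficients of all $M_s$ vanish. By (iii), the other coefficients vanish too. The same reasoning applies to $\Psi$, so both representations are minimal.

Let $T$ be a contraction with upper left $c\times c$ block $T_0$. By (i) and (ii),
\[
\lambda_{\min}(\Lambda(T))\le\Tr(\rho\Lambda(T))=\re\Tr(T_0G^{\mathsf T})\le\Tr G=\mu .
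\]
Computing in an eigenbasis of the positive definite matrix $G^{\mathsf T}$ shows that the second inequality is strict unless $T_0=\I_c$. Since $\Lambda(\I_c\oplus0)=\mu\I_n$, we get $f=\mu$.

If $T$ is optimal, then $T_0=\I_c$, and so $T=\I_c\oplus T'$ because $\|T\|\le1$. The matrix $\Lambda(T)-\mu\I_n=\re\sum T'_{ij}K_i^\dagger L_j$ is positive semi-definite and has zero expectation in the positive definite state $\rho$. It therefore vanishes, and (iii) gives $T'=0$. It remains to apply~\eqref{eq:rstar}.
\end{proof}

To construct such operators we use products of shifts and diagonal unitaries, as in the shift-and-multiply bases of~\cite{Werner}. Let $\chi_s(x)=e^{2\pi\ii sx/n}$ be the characters of $\ZZ_n$. For $m\ge n$, the matrices
\begin{equation}
\label{eq:basis}
W_{g,s}=\sum_{x=0}^{n-1}\chi_s(x)E_{g+x,\,x},\qquad g\in\ZZ_m,\ s\in\ZZ_n,
\end{equation}
with the row index taken modulo $m$, are $nm$ isometries that are pairwise orthogonal for the Frobenius inner product.

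\begin{lemma}
\label{lem:construction}
Let $m\ge\max(n,3)$, $1\le a\le b$, $2ab<n^2$ and $0\le c\le nm-a-b$. There exist a positive definite density matrix $\rho$, isometries $K_1,\dots,K_a,L_1,\dots,L_b\in\CC^{m\times n}$ satisfying (iii), and linearly independent $M_1,\dots,M_c\in\CC^{m\times n}$ with the following properties. The spans of the three families are mutually $\rho$-orthogonal, and $\sum_sM_s^\dagger M_s=\I_n$ if $c\ge1$.
\end{lemma}

\begin{proof}
We regard $n\times n$ matrices as $m\times n$ matrices by appending zero rows. Let $S|x\rangle=|x+1\rangle$ for $x\in\ZZ_n$, and let
\[
\mathcal H_t=\{S^t\diag(v):\ v\colon\ZZ_n\to\CC\},\qquad t\in\ZZ_n .
\]
The space of $n\times n$ matrices is the direct sum of these subspaces. The hypotheses imply $a\le n-2$, except when $(n,a,b)$ is $(2,1,1)$ or $(3,2,2)$. In Steps 1--4 we assume that $a\le n-2$, so that $n\ge3$.

\emph{Step 1. Choice of the shifts.} For $1\le j\le b$, let $g_j=ja$ if $ja\not\equiv-1\pmod n$, and let $g_j=a-1-ja$ otherwise. In the latter case $g_j\equiv a\pmod n$. Numbering the operators $K_i$ from zero, put
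\[
K_i=S^i\quad(0\le i<a),\qquad L_j=S^{g_j}\diag(v_j)\quad(1\le j\le b),
\]
where the functions $v_j$ have modulus one and will be chosen below. Since $a\le n-2$, none of these operators belongs to $\mathcal H_{-1}$.

For fixed $j$, the integers $\pm(g_j-i)$ are $\pm((j-1)a+1),\dots,\pm ja$. As $j$ varies, they run once through the nonzero integers in $[-ab,ab]$. This interval contains $2ab+1\le n^2$ integers, so it meets each residue class modulo $n$ at most $n$ times. Let $J_t$ be the set of those $j$ for which $g_j-i\equiv t\pmod n$ for some, necessarily unique, $i$. Then
\begin{equation}
\label{eq:count}
|J_t|+|J_{-t}|\le n,\qquad2|J_0|\le n-1 .
\end{equation}
The matrices from (iii) that lie in $\mathcal H_t$ correspond to the functions
\begin{equation}
\label{eq:functions}
x\mapsto v_j(x)\quad(j\in J_t),\qquad x\mapsto\overline{v_j(x+t)}\quad(j\in J_{-t}).
\end{equation}

\emph{Step 2. Linear independence.} Fix $t$ and put $p=|J_t\cap J_{-t}|$. We show that the functions~\eqref{eq:functions} are independent for some choice of $v=(v_1,\dots,v_b)$. Note that $\overline{\chi_s(x+t)}$ is a nonzero multiple of $\chi_{-s}(x)$.

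If $2p<n$, assign $\chi_1,\dots,\chi_p$ to the indices in $J_t\cap J_{-t}$. They contribute multiples of the $2p$ distinct characters $\chi_{\pm1},\dots,\chi_{\pm p}$. Each remaining index contributes one function, which can be made a multiple of any character. By~\eqref{eq:count}, there are enough unused characters.

If $2p=n$, then $J_t=J_{-t}$ and $p\ge2$. Assign $\chi_1,\dots,\chi_{p-1}$ to all indices but one. The resulting $n-2$ functions form a basis of the space of functions whose sums over even and over odd $x$ both vanish. For the last index, take the function equal to $\ii$ at $0$ and to $1$ elsewhere. Its pair of sums is $(p-1+\ii,\,p)$. For its conjugate shift, the pair is $(p-1-\ii,\,p)$ if $t$ is even and $(p,\,p-1-\ii)$ if $t$ is odd. The corresponding determinants are $2p\ii$ and $2-2p$, and both are nonzero.

Thus, for each $t$, the Gram determinant of~\eqref{eq:functions} is a real-analytic function on the connected torus of all $v$ and is not identically zero. Consequently, (iii) holds on a dense open subset of this torus.

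\emph{Step 3. Choice of $\rho$.} Take a point $v^0$ of the torus at which the functions $v^0_j$, $j\in J_0$, are $\chi_1,\dots,\chi_{|J_0|}$. By~\eqref{eq:count}, their real and imaginary parts are linearly independent vectors in $\RR^n$ orthogonal to the constant vector $\mathbf 1$. For $v$ near $v^0$, let $w$ be the orthogonal projection of $\mathbf 1$ onto the orthogonal complement of $\{\re v_j,\im v_j:j\in J_0\}$. It depends continuously on $v$ and equals $\mathbf 1$ at $v^0$. By Step~2, we can choose $v$ so that (iii) holds and all entries of $w$ are positive.

Put $\rho=\diag(w)/\sum_xw(x)$. If $g_j\not\equiv i$, the matrix $K_i^\dagger L_j$ has zero diagonal. If $g_j\equiv i$, then $j\in J_0$ and $\sum_xw(x)v_j(x)=0$. In both cases $\langle K_i,L_j\rangle_\rho=0$.

\emph{Step 4. Choice of the operators $M_s$.} Since $\rho$ is diagonal, $\CC^{m\times n}$ is the $\rho$-orthogonal sum of the spaces $\mathcal H_t$ and the lines $\CC E_{yx}$ with $y\ge n$. For an element $A$ of any summand, $A^\dagger A$ is diagonal. Each $K_i$ and each $L_j$ lies in one summand. Hence the orthogonal complement of all these operators is the direct sum of its intersections with the summands. It has dimension $nm-a-b$ and contains $\mathcal H_{-1}$.

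For $1\le c\le n$, take $M_s=c^{-1/2}S^{-1}\diag(\chi_s)$, $1\le s\le c$. For $c>n$, choose $c-n$ independent elements of the complement, each lying in a summand other than $\mathcal H_{-1}$. Scale them so that the sum of the corresponding matrices $A^\dagger A$ is $\diag(u)$ with all $u(x)<1$. Then add the $n$ operators $\sqrt{1-u(x)}\,S^{-1}E_{xx}\in\mathcal H_{-1}$.

\emph{Step 5. The two remaining cases.} Here we take $\rho=\I_n/n$. If $(n,a,b)=(2,1,1)$, let $K_1=W_{0,0}$ and $L_1=W_{1,0}$. Since $m\ge3$, we have $K_1^\dagger L_1=E_{10}$, so (iii) holds. For the operators $M_s$, take $c$ other members of~\eqref{eq:basis} divided by $\sqrt c$.

If $(n,a,b)=(3,2,2)$, put $Z=\diag(\chi_1)$ and $D=\diag(1,1,-1)$, and let
\[
K_1=\I_3,\qquad K_2=S,\qquad L_1=SZ,\qquad L_2=S^2D .
\]
The matrices from (iii) in $\mathcal H_0$ are $Z$ and $Z^\dagger$. Those in $\mathcal H_1$ correspond to the functions $(1,1,-1)$, $(1,-1,1)$ and $\chi_1$. The first two are independent and satisfy $v(1)+v(2)=0$, whereas $\chi_1$ does not satisfy this equation. The matrices in $\mathcal H_2$ are the adjoints of those in $\mathcal H_1$. Hence (iii) holds.

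The nine unitaries $Z^s$, $SZ^s$, $S^2DZ^s$ are pairwise orthogonal, and five of them have not been used. Any $c$ with $1\le c\le3m-4$ can be written as $c_1+3c_2$ with $0\le c_1\le5$ and $0\le c_2\le m-3$. Take $c_1$ unused unitaries and the triples $E_{y0},E_{y1},E_{y2}$ for $c_2$ values of $y\ge3$, and divide all these operators by $\sqrt{c_1+c_2}$.
\end{proof}

\subsection*{Realization of the triples}

Let $m\ge n$, and let $(k,l,r)$ satisfy~\eqref{eq:triples}. By symmetry we may assume that $k\le l$. If $r=l$, take the uniform mixtures of the channels defined by the first $k$ and by the first $l$ isometries in~\eqref{eq:basis}, listed in any fixed order. Then $\rank(C_\Phi+C_\Psi)=l$, so $r_*=l$.

Let $r>l$, which forces $n\ge2$. Put $a=r-l$, $b=r-k$ and $c=k+l-r$. If $m\ge3$, Lemma~\ref{lem:construction} applies. Let $\Phi_0$, $\Psi_0$ and $\Xi$ be the maps with Kraus operators $K_i/\sqrt a$, $L_j/\sqrt b$ and $M_s$. Put $\mu=1/2$ if $c\ge1$ and $\mu=0$ if $c=0$, and define the channels
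\[
\Phi=\mu\,\Xi+(1-\mu)\Phi_0,\qquad\Psi=\mu\,\Xi+(1-\mu)\Psi_0 .
\]
They satisfy Lemma~\ref{lem:criterion}, with $\sqrt\mu\,M_s$ as the first $c$ Kraus operators of both. So they realize the triple $(k,l,r)$. Moreover, $\|\Phi-\Psi\|_\diamond\le2(1-\mu)=\beta^2$, and equality holds by~\eqref{eq:FvdG}.

It remains to consider $n=m=2$, where $a=b=1$ and $c\in\{0,1,2\}$. For $c=1$, take $\rho$ proportional to $\diag(1,\sqrt3)$ and
\begin{gather*}
M_1=\diag\bigl(\tfrac12,\tfrac1{\sqrt2}\bigr),\qquad K_1=\diag\bigl(\tfrac{\sqrt3}2,-\tfrac1{\sqrt2}\bigr),\\
N_1=\diag\bigl(1,\tfrac1{\sqrt2}\bigr),\qquad L_1=\tfrac1{\sqrt2}E_{01}.
\end{gather*}
For $c=2$, take $\rho=\I_2/2$ and
\begin{gather*}
M_1=\tfrac12E_{00},\qquad M_2=E_{01},\qquad K_1=\tfrac{\sqrt3}2E_{10},\\
N_1=E_{00},\qquad N_2=\tfrac12E_{01},\qquad L_1=\tfrac{\sqrt3}2E_{11}.
\end{gather*}
In both cases $K_1^\dagger L_1$ is a nonzero multiple of $E_{01}$, and Lemma~\ref{lem:criterion} applies with $\mu=1/2$.

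Finally, $c=0$ corresponds to the triple $(1,1,2)$. Given unitaries $K,L\in\UU(2)$, multiply $L$ by a phase so that $K^\dagger L$ has the eigenvalues $e^{\pm\ii\theta}$ with $0\le\theta\le\pi/2$. Then $\Lambda(1)=\cos\theta\,\I_2$, and $\frac12\Tr\Lambda(T)=\cos\theta\,\re T\le\cos\theta$ for $|T|\le1$. So $T=1$ is optimal, $r_*=1$, and this triple does not occur.\qed

\section{Proof of Theorem~\ref{thm:isometry}}
\label{B}

Theorem~\ref{thm:dimension} gives $r_*\le nm$ for every pair of channels, so $h_r$ is an isometry for $r\ge nm$. The minimum defining $d_{nm}$ is attained, and $\UU(nm)$ acts isometrically and is transitive on each fibre of $\pi$. Hence the minimum is attained with any prescribed representation $K$ of the first channel. This proves~\eqref{eq:balls}.

For $m=1$ there is only one channel. For $n=1$, \eqref{eq:triples} gives $r_*=\max(k,l)$. The case $(n,m,r)=(2,2,1)$ was treated at the end of Appendix~\ref{A}. Thus $h_r$ is an isometry in all the listed cases.

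Now let $n,m\ge2$, $n/m\le r<nm$ and $(n,m,r)\ne(2,2,1)$. We must find two channels of Kraus rank at most $r$ with $d_r>\beta$. If $r=1$, then $m\ge n$, and the triple $(1,1,2)$ in Theorem~\ref{thm:dimension} provides them.

For $r\ge2$ we use sums of pairs of representations. A \emph{block of type $(n',r')$} is a pair of minimal Kraus representations of length $r'$ with input space $\CC^{n'}$. The sum of several blocks with a common output space is defined on the direct sum of their input spaces. Each Kraus operator is extended by zero to the other summands, and the lists of operators are concatenated. The sum is again a block. The compression of its matrix $\Lambda(T)$ to one input summand is the matrix $\Lambda$ of that summand, evaluated at the corresponding diagonal block of $T$. If $T$ is block diagonal, then so is $\Lambda(T)$.

\medskip
\emph{Case 1: $n\le2r-2$.} Call a block \emph{rigid} if $\Lambda(\I)=\I/2$ and the identity is the only contraction $T$ with $\Lambda(T)\ge\I/2$. There are rigid blocks with output space $\CC^m$ of the following types.
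\begin{itemize}
\item Type $(1,1)$: take two unit vectors with inner product $1/2$. Here $\Lambda(T)=\frac12\re T$.
\item Type $(1,s)$ with $2\le s\le m$: take the vectors $\sqrt{p_y}\,|y\rangle$ and $\sqrt{q_y}\,|y\rangle$, $0\le y<s$, where $p,q$ are strictly positive probability vectors with $\sum_y\sqrt{p_yq_y}=1/2$. Such vectors exist by continuity. Here $\Lambda(T)=\sum_y\sqrt{p_yq_y}\,\re T_{yy}$.
\item Type $(2,1)$: take an isometry $J\colon\CC^2\to\CC^m$ and the isometry $J\diag(e^{\ii\pi/3},e^{-\ii\pi/3})$. Here $\Lambda(1)=\I_2/2$ and $\Tr\Lambda(T)=\re T$.
\end{itemize}
Every pair of nonnegative integers $(n_1,r_1)$ with $n_1/2\le r_1\le n_1m$ is a sum of these types. If $r_1\ge n_1$, use $n_1$ blocks with one-dimensional input. Otherwise use $n_1-r_1$ blocks of type $(2,1)$ and $2r_1-n_1$ blocks of type $(1,1)$.

Since $2+\lceil(n-2)/2\rceil\le r\le nm-1$, we can write $r=r_0+r_1$ with
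\[
2\le r_0\le2m-1,\qquad(n-2)/2\le r_1\le(n-2)m .
\]
The examples of Appendix~\ref{A} with input dimension $2$, $a=b=1$ and $c=r_0-1$ give a block of type $(2,r_0)$ with $f=1/2$ and $r_*=r_0+1$. For this block, some contraction satisfies $\Lambda(T)\ge\I_2/2$, but no unitary does. Add to it rigid blocks of total type $(n-2,r_1)$.

For the sum, a block diagonal contraction satisfies $\Lambda(T)\ge\I_n/2$, so $\beta\le1$. Suppose that a unitary $U\in\UU(r)$ satisfies $\Lambda(U)\ge\I_n/2$. Its diagonal blocks corresponding to the rigid summands must be identities. Hence $U$ is block diagonal, and its first block is a unitary satisfying the inequality excluded above. Proposition~\ref{prop:dr} now gives $d_r>1\ge\beta$.

\medskip
\emph{Case 2: $n\ge2r-1$.} First let $n=2r-1$ and $m=2$. Put $\alpha=1/\sqrt2$ and consider the block of type $(3,2)$ formed by the $2\times3$ matrices
\[
K_1=E_{00}+\alpha E_{11},\quad K_2=\alpha E_{01}+E_{12},\qquad L_1=E_{01}-E_{12},\quad L_2=E_{10}.
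\]
These four matrices are linearly independent. For each $j=3,\dots,r$, add a block of type $(2,1)$ in which both operators are $\I_2$.

Suppose that $\Lambda(U)\ge0$ for some $U\in\UU(r)$. The compression of $\Lambda(U)$ to the first input summand is
\[
\re\bigl[U_{11}(E_{01}-\alpha E_{12})+\alpha U_{12}E_{10}+U_{21}(\alpha E_{11}-E_{22})+U_{22}E_{20}\bigr].
\]
Its diagonal is $(0,\ \alpha\re U_{21},\ -\re U_{21})$. Positivity forces this diagonal, and therefore the first three rows of $\Lambda(U)$, to vanish. The entries at the positions $(1,2)$ and $(0,1)$ give $U_{11}=U_{12}=0$. The part of these rows in the summand that carries the $j$th Kraus operators, $j\ge3$, gives
\[
U_{1j}K_1^\dagger+U_{2j}K_2^\dagger+\overline{U_{j1}}\,L_1^\dagger+\overline{U_{j2}}\,L_2^\dagger=0,
\]
so $U_{1j}=0$. Thus the first row of $U$ is zero, which is impossible.

For arbitrary $m\ge2$ and $2r-1\le n\le mr$, embed the output space in $\CC^m$ and extend each of the two isometries to a point of $V_n(\CC^{mr})$ by adding orthonormal columns. The representations remain minimal, and the previous matrix $\Lambda(U)$ is a compression of the new one. Hence no unitary $U$ satisfies $\Lambda(U)\ge0$. By Proposition~\ref{prop:dr}, $d_r>\sqrt2\ge\beta$.\qed

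\end{document}
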